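# How Much of the KV Cache Must Be Read? Tight Bounds for Attention under Bounded Key–Query Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Feng, Indyk, Kapralov, Kochetkova and Prokhorov determined the number $N$ of tokens that KV-cache eviction must keep when key–query similarities lie in an interval $[a,b]$. At the norms of trained models, $N$ is often the whole cache. We determine how many of these tokens a query must *read*. With space $N^{1+o(1)}$, attention can be approximated on worst-case inputs in time $N^{1-\gamma^2+o(1)}$, where $\gamma$ is an explicit function of $a$, $b$, the context length and the norms. This holds whenever $\gamma\le1/\sqrt2$, and in particular for every context length if $|a|,b\le1/4$. We prove a matching lower bound for retrieval trees that depend on the data arbitrarily, with no limit on their total description length. It holds even if the query may consult a summary of $N^{1-\Omega(1)}$ bits for free. We also give a time–space tradeoff for all parameters, which is exact on an explicit range.

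## 1 Introduction

Autoregressive decoding pays for the KV cache twice: the cache must be stored, and it must be read at every step. After rescaling, keys $k_i$, values $v_i$ and queries $q$ lie in the unit ball of $\mathbb R^d$, and

$$\mathrm{Attn}(K,V,q)=\frac1Z\sum_{i=1}^n w_iv_i,\qquad w_i=e^{R^2\langle k_i,q\rangle},\qquad Z=\sum_{i=1}^n w_i .$$

Here $R^2=r_kr_q/\sqrt d$, where $r_k,r_q$ bound the original key and query norms. We preprocess $(K,V)$ and require, for each fixed query,

$$\Pr\bigl[\|\widehat{\mathrm{Attn}}(K,V,q)-\mathrm{Attn}(K,V,q)\|\le\varepsilon\bigr]\ge 2/3. \tag{1}$$

Chen et al. [CFI+26b] studied token eviction when all key–query cosines lie in $[a,b]$. Up to a factor $e^{o(R^2)}$, the optimal number of retained tokens is

$$N=\min\{n,\;e^{\kappa R^2}\},\qquad \kappa=\min\{b-a,\;(1+b)/2\}.$$

This settles the cost of eviction, but leaves the cost of decoding open in three respects.

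1. They report norms of 15–20, $d=128$ and $\kappa\approx0.6$. Then $e^{\kappa R^2}$ is between roughly $e^{12}$ and $e^{21}$, so often nothing can be evicted in the worst case.
2. An eviction policy reads everything it keeps. Sparse attention systems instead index the cache and read a small part of it.
3. Such indexes are often fitted to the keys. The known tight lower bounds for retrieval assume that the partition of space is independent of the data or has a short description.

### 1.1 Our results

Fix constants $-1\le a<0<b\le1$, $h>0$ and $\varepsilon\in(0,1/2]$. Write $\Lambda=R^2$. All asymptotics are for $\Lambda\to\infty$, with

$$\ln n=(h+o(1))\Lambda,\qquad \omega(\log n)\le d\le n^{o(1)}.$$

A query is *admissible* if $a\le\langle k_i,q\rangle\le b$ for all $i$. The cosine condition of [CFI+26b] implies admissibility. The two coincide for unit vectors, which are all that our lower bound uses.

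For $0\le H\le\kappa$, define

$$\sigma_H=\min\{1,\,1+b-H\},\qquad \gamma_H=H/\sigma_H .$$

Informally, $\gamma_H$ is the smallest correlation, after the keys' common direction is removed, at which one key can outweigh $e^{H\Lambda}$ others. Put

$$H_*=\min\{h,\kappa\},\qquad \gamma=\gamma_{H_*},$$

so that $N=e^{(H_*+o(1))\Lambda}$.

Our lower bounds hold in the following model.

**Definition 1 (Retrieval tree).** A retrieval tree of *width* $W$ with an $\ell$-bit *summary* works as follows.

- Preprocessing is an arbitrary function of $K$, $V$ and a random seed. It outputs a summary in $\{0,1\}^\ell$ and a rooted tree of depth at most $W$.
- Each node has a $W$-bit label, stores at most one token, and has children with distinct numbers in $[W]$.
- A query visits the root. At each visited node it chooses which child numbers to follow. The choice is an arbitrary function of $q$, the seed, the summary, and the labels and child numbers on the path up to and including that node.
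- The answer is any convex combination of the values stored at visited nodes. It must satisfy (1) for every admissible query.

The *space* is the expected number of nodes, and the *cost* is the expected number of visited nodes, both in the worst case. We measure cost only on admissible queries that are *flat*, meaning that all $\langle k_i,q\rangle$ lie in an interval of length $\xi=(\Lambda/d)^{1/4}$. Charging only these queries strengthens the lower bound. Throughout, $W=e^{o(\Lambda)}$.

The model includes hash tables, recursive data-dependent hashing, and hierarchical clustering with threshold rules. It also includes inverted files whose centroids or learned router fit in the summary.

**Theorem 1.** *Suppose $\gamma\le1/\sqrt2$.*

1. *There is a data structure of expected size $N^{1+o(1)}$ that satisfies (1) for every admissible query, with query time $N^{1-\gamma^2+o(1)}$.*
2. *Every retrieval tree of space $N^{1+o(1)}$ has cost at least $N^{1-\gamma^2-o(1)}$, even with a summary of $N^{1-\Omega(1)}$ bits. If $h<\kappa$, the summary may have $o(n\log n)$ bits.*

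Two cases illustrate the theorem.

**When eviction helps.** If $h\ge\kappa$ and $(a,b)$ is in the uniform sampling regime $b-2a\le1$ of [CFI+26b], then $\gamma=(b-a)/(1+a)$. Uniform sampling keeps the right number of tokens but reads polynomially too many. If $|a|,b\le1/4$, then $\gamma\le2/3$ for every $h$.

**When eviction is impossible.** With no similarity assumption and $R^2\ge\sqrt2\ln n$, the optimal number of reads in near-linear space is

$$n^{\,1-(\ln n/R^2)^2\pm o(1)}.$$

If $b<h<\kappa$, the similarity bound raises $\gamma$ from $h$ to $h/(1+b-h)$. Bounded similarity thus saves reads even where it saves no storage.

Theorem 1 is one point on a tradeoff. For a space exponent $s\ge H_*$ and $0\le\chi\le\gamma_H<1$, define

$$\Phi(H,\chi)=\sqrt{\sigma_H\,\chi(1-\chi^2)\,\frac{1-\gamma_H^2}{1-\chi\gamma_H}}\;-\;\chi\sqrt{s-H}. \tag{2}$$

In particular, $\Phi(H,\gamma_H)=\sqrt{H(1-\gamma_H^2)}-\gamma_H\sqrt{s-H}$. Set

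$$\sqrt{\tau_-}=\sup_{0\le H<H_*}\Phi(H,\gamma_H),\qquad \sqrt{\tau_+}=\sup_{0\le H<H_*}\ \max_{0\le\chi\le\gamma_H}\Phi(H,\chi).$$

**Theorem 2.** *Fix $s\ge H_*$.*

1. *Expected space $e^{(s+o(1))\Lambda}$ and query time $e^{(\tau_++o(1))\Lambda}$ suffice for (1), after expected preprocessing time $(n+e^{s\Lambda})e^{o(\Lambda)}$. A retrieval tree with no summary attains the same space and cost.*
2. *Every retrieval tree with this space and no summary has cost at least $e^{(\tau_--o(1))\Lambda}$.*
3. *The exponents compare as follows.*
   - *(a) If $\gamma\le1/\sqrt2$ and $s=H_*$, then $\tau_-=\tau_+=H_*(1-\gamma^2)$.*
   - *(b) If $\gamma\le1/\sqrt3$ and $s\le H_*/(4\gamma^2(1-\gamma^2))$, then $\tau_-=\tau_+$.*
   - *(c) Always, $\tau_-\ge(1-H_*/s)\,\tau_+$.*

For $\gamma\le1/\sqrt3$, parts (b) and (c) determine the exponent within a factor $(1-2\gamma^2)^{-2}$ at every $s$.

We do not prove matching bounds outside the ranges in (a) and (b). The lower bound does not cover graph search, best-first search or general cell-probe structures. The $o(1)$ terms are not optimized.

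### 1.2 Related work

**Space complexity of attention.** Nearly tight worst-case bounds appear in [LAK26, CFI+26a, Coh26]. Measurements in [Coh26] show that these bounds exceed the cache size on current models. From [CFI+26b] we take the problem, the idea of playing the mean key against the mean query, and the opposite shifts in the hard instance.

**Attention through vector search.** Sampling from a softmax by searching over randomly perturbed scores is due to Mussmann and Ermon [ME16]. Zharkov et al. [ZSPA26] reduce attention to retrieving $O(1/\varepsilon^2)$ keys from a black-box search index. We account for the work inside the index. Haverbeck et al. [HAP+26] study the hardness of sparse attention with preprocessing.

**Kernel density estimation.** Charikar et al. [CKNS20] subsample the data and use the kernel sum to limit the number of points at each distance. Our analysis uses this idea. The manuscript [KDE25] combines it with asymmetric filters for the Gaussian kernel.

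Applied to $Z$ on long contexts, [CKNS20] gives space exponent about $1-a$ and time exponent $0.173(1-a)$. For $[a,b]=[-\frac14,\frac14]$ these are $1.25$ and $0.216$. At that space our time exponent is at most $1/12$, since $\Phi\le\sqrt\chi-\chi\sqrt{s-H_*}$. Our structure also works down to the optimal space exponent $1/2$.

**Lower bounds for retrieval.** Andoni et al. [ALRW17] use hypercontractivity to prove the optimal near neighbor tradeoff for lists defined independently of the data. Andoni and Razenshteyn [AR16] handle data-dependent hash functions with short descriptions. Proposition 5 extends the tradeoff of [ALRW17] to trees whose description can be far longer than the data. We know of no earlier bound of this kind.

## 2 Upper Bound

Give each token an independent clock $E_i\sim\mathrm{Exp}(1)$. The *winner* $i^*=\arg\min_iE_i/w_i$ is an exact sample from the attention distribution, and

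$$X=ZE_{i^*}/w_{i^*}\sim\mathrm{Exp}(1).$$

Averaging the values of a few independent winners approximates attention, so it suffices to find the winner. Fix a small constant $\delta>0$.

We first remove the common direction of the keys. For a vector $c$, let $x^\perp$ be the component of $x$ orthogonal to $c$, with $x^\perp=x$ if $c=0$.

**Lemma 1 (Centering).** *In time $O_\delta(nd)$ we can partition $[n]$ into $O_\delta(\log n)$ classes and give each class $P$ a center $c\in\mathrm{conv}(K)$ with the following property. Let $\rho=\max_{i\in P}\|k_i^\perp\|$. For every $\|q\|\le1$, writing $\mu=\langle c,q\rangle$:*

- *(a) $Z\ge|P|e^{\Lambda\mu}$;*
- *(b) $|\langle k_i,q\rangle-\mu-\langle k_i^\perp,q^\perp\rangle|\le\delta$ for all $i\in P$;*
- *(c) $\rho\|q^\perp\|\le\min\{1,\,1-|\mu|+\delta\}$.*

We next use the asymmetric Gaussian filters of [BDGL16, Chr17, ALRW17].

**Lemma 2 (Filters).** *Fix $g\in[0,1)$ and $T,U\ge0$. There are $L=O(1)$, $M\le e^{\delta\Lambda}$ and random maps $\mathcal A,\mathcal B$ from unit vectors to product subsets of $[M]^L$. The factors of each subset can be computed with $LM$ inner products, and the following hold.*

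- *(a) The expected number of prefixes of addresses in $\mathcal A(x)$ is at most $e^{(U+o(1))\Lambda}$. For $\mathcal B(z)$ it is at most $e^{(T+o(1))\Lambda}$.*
- *(b) If $\langle x,z\rangle\ge g$, then $\mathcal A(x)\cap\mathcal B(z)\ne\emptyset$ with probability $1-o(1)$.*
- *(c) If $\langle x,z\rangle\le g'$ with $0\le g'\le g$, and $\chi=\frac{g-g'}{1-gg'}$, then*

$$\mathbb E|\mathcal A(x)\cap\mathcal B(z)|\le e^{(T-f(\chi)+o(1))\Lambda},\qquad f(\chi)=\frac{(\sqrt T+\chi\sqrt U)^2}{1-\chi^2}.$$

The index has one table for each class $P$ and each guess $(H,C)$. The guess says that the winner's clock has rank about $e^{H\Lambda}$ in $P$, and that its inner product with $q$ is about $\mu+C$. Within a table we use the unit vectors

$$\hat k=\Bigl(\frac{k^\perp}{\rho},\ \sqrt{1-\frac{\|k^\perp\|^2}{\rho^2}},\ 0\Bigr),\qquad \hat q=\Bigl(\frac{\rho q^\perp}{\sigma_C},\ 0,\ \sqrt{1-\frac{\rho^2\|q^\perp\|^2}{\sigma_C^2}}\Bigr),$$

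reading $0/0$ as $0$. The query *opens* the table if $\rho\|q^\perp\|\le\sigma_C$. In that case $\hat q$ is well defined and $\langle\hat k,\hat q\rangle=\langle k^\perp,q^\perp\rangle/\sigma_C$.

> **Algorithm 1: Sampling from the attention distribution**
>
> *Preprocessing.* Draw the clocks and apply Lemma 1. For each class $P$:
>
> 1. Store the *base list* $\{i\in P:E_i\le e^{4\delta\Lambda}/|P|\}$.
> 2. For all multiples $H,C$ of $\delta$ with $0\le H\le C<\kappa$ and $H<H_*$, build a table. Set $\theta=e^{(H+4\delta)\Lambda}/|P|$ and draw filters with $(g,T,U)=(\gamma_C,\tau_+,s-H)$. Insert each $i\in P$ with $E_i\le\theta$ into a trie, at all addresses in $\mathcal A(\hat k_i)$.
>
> *Query.* Scan the base lists. In each opened table, traverse the trie along $\mathcal B(\hat q)$ and scan the buckets reached. Abandon any list or table after $e^{(\tau_++7\delta)\Lambda}$ nodes and entries. Return the scanned index with the least $E_i/w_i$.

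Unlike in near neighbor search, no gap separates the winner from the other keys. The normalizer takes the place of a gap. Call an opened table *safe* if

$$\theta\sum_{i\in P}w_i\le e^{(C+\mu+5\delta)\Lambda}.$$

Safety depends on the query, but not on the clocks or filters.

**Lemma 3 (Safe tables are cheap).** *A complete search of a safe table visits at most $e^{(\tau_++6\delta+o(1))\Lambda}$ nodes and entries in expectation. For a flat query, every opened table is safe.*

**Lemma 4 (The winner is stored safely).** *Suppose $q$ is admissible and $X\le e^{\delta\Lambda}$. Then the winner is in a base list, or it is in an opened safe table with $\langle\hat k_{i^*},\hat q\rangle\ge\gamma_C$.*

The four lemmas are proved in Appendix B.

*Proof of Theorem 2, item 1.* There are $O_\delta(\Lambda)$ lists and tables. Each table holds at most $e^{(H+4\delta)\Lambda}$ tokens in expectation, and each token creates at most $e^{(s-H+o(1))\Lambda}$ nodes in expectation. The space, preprocessing time and query time are therefore as claimed, up to factors $e^{O(\delta)\Lambda}$.

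By Lemma 3, Markov's inequality and a union bound, with probability $1-o(1)$ no base list or safe table is abandoned. Also $X\le e^{\delta\Lambda}$ with probability $1-o(1)$. The filters are independent of the clocks, so Lemmas 4 and 2(b) show that the algorithm returns $i^*$ with probability $1-o(1)$.

Take $\lceil12/\varepsilon^2\rceil$ independent copies and average the returned values. The average of that many exact samples has mean squared error at most $\varepsilon^2/12$. Hence (1) holds with probability at least $11/12-o(1)$.

Without the abandonment rule, the structure is a retrieval tree of width $e^{O(\delta)\Lambda}$. The root has one child per list or table, labeled by $c$ and $\rho$. The clocks and filters form the seed, and each list or bucket is a balanced binary tree visited in full. Rounding the direction of $c$ and the number $\rho$ to $O(\log(d/\delta))$ bits per entry changes only the constants in front of $\delta$. Lemma 3 bounds the cost on flat queries.

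Finally, let $\delta\to0$ slowly. ∎

## 3 Lower Bound

### 3.1 Planted search in data-dependent trees

A node's label can encode a key outright, so the set of queries reaching a node may be tailored to that key. This defeats the usual proof, which needs these sets to be independent of the data. We show that each node can be tailored to only a few keys. We then charge a successful search to the last node on its path before the tailoring begins.

Let $x_1,\dots,x_m$ be independent and uniform in $\{\pm1\}^D$. A *planted query* with correlation $g$ is formed by choosing $i\in[m]$ uniformly and flipping each coordinate of $x_i$ independently with probability $(1-g)/2$.

**Proposition 5.** *Fix $g\in(0,1)$, $r>1$ and $\delta>0$, and let $p=1+g^2(r-1)$. Consider a tree built from $x_1,\dots,x_m$ and searched as in Definition 1, with width $W$ and a summary of $\ell=o(m\log m)$ bits. Each stored token carries an index in $[m]$.*

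*Let $\mathsf S$ be the expected number of nodes. Let $\mathsf T$ be the expected number visited by an independent uniform query. Then, as $m\to\infty$, a planted query visits a token with its index $i$ with probability at most*

$$0.01+o(1)+4W^3\,m^{(1+\delta)/r-1}\;\mathsf S^{1-1/p}\,\mathsf T^{1/p}.$$

*Proof.* Fix the seed, and let $\nu$ be the uniform measure on $\{\pm1\}^D$. For a set $B$ of queries, let $\phi_B(x)$ be the probability that a query planted at $x$ lies in $B$. Hypercontractivity gives $\|\phi_B\|_r\le\nu(B)^{1/p}$. Call $i$ *exceptional* for $B$ if

$$\phi_B(x_i)>m^{(1+\delta)/r}\,\nu(B)^{1/p}.$$

For fixed $B$, Markov's inequality bounds the probability of this event by $m^{-1-\delta}$.

*Each node has few exceptional indices.* The *route* of a node is the sequence of labels of its proper ancestors, together with the child numbers taken. There are at most $\sum_{j\le W}(2^WW)^j\le2^Q$ possible routes, where $Q=3W^2$. A summary and a route determine, without reference to the data, the set of queries that follow that route.

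For each possible summary, start with $I=\emptyset$. While some route has at least $Q$ exceptional indices outside $I$, add $Q$ of them to $I$.

Let $j$ be the least integer with $jQ\ge m/100$. If the process lasts $j$ steps for some summary, then there are $j$ routes and $jQ$ distinct indices, each exceptional for its assigned route. The $x_i$ are independent, so a union bound shows that this has probability at most

$$2^\ell\cdot2^{jQ}\cdot m^{jQ}\cdot m^{-(1+\delta)jQ}\le2^\ell(2m^{-\delta})^{m/100}=o(1).$$

Outside this event, the actual summary has a set $I$ with $|I|<m/100$ such that every node has fewer than $Q$ exceptional indices outside $I$. (Discarding $I$ is a form of presampling [Unr07].)

*Charging a successful search.* Fix such data. Let $B_y$ be the set of queries visiting node $y$. Let $A_y$ contain the index stored at $y$, if any, and all indices outside $I$ that are exceptional for a child of $y$. Then $|A_y|\le1+WQ\le4W^3$.

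Suppose $i\notin I$ and the query visits a node storing index $i$. No index is exceptional at the root, where $\phi_B=\nu(B)=1$. Follow the path from the root to the storing node. If $i$ becomes exceptional on this path, let $y$ be the parent of the first node where it does. Otherwise let $y$ be the storing node.

In both cases $y$ is visited, $i\in A_y$, and $i$ is not exceptional for $B_y$. Given the data, the success probability is therefore at most

$$\frac{|I|}m+\frac1m\sum_y|A_y|\,m^{(1+\delta)/r}\,\nu(B_y)^{1/p}.$$

Now average over the data and the seed. Since $\mathbb E\sum_y1=\mathsf S$ and $\mathbb E\sum_y\nu(B_y)=\mathsf T$, Hölder's inequality gives

$$\mathbb E\sum_y\nu(B_y)^{1/p}\le\mathsf S^{1-1/p}\,\mathsf T^{1/p}.\qquad∎$$

Optimizing over $r$, as in Appendix C, shows that for width $m^{o(1)}$, space $m^{1+\rho_u}$ and cost $m^{\rho_q}$ require

$$\sqrt{\rho_q}+g\sqrt{\rho_u}\ge\sqrt{1-g^2}.$$

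With $g=1-1/c^2$, this is the tradeoff attained in [ALRW17] for Euclidean $c$-approximate near neighbor search.

### 3.2 Lower bound construction

**Theorem 6.** *Let $0<H<\kappa$ and $s\ge H$, and let $m\le n$ satisfy $\ln m=(H+o(1))\Lambda$. Every retrieval tree with space $e^{(s+o(1))\Lambda}$ and a summary of $o(m\log m)$ bits has cost at least $e^{(\tau-o(1))\Lambda}$, where*

$$\sqrt\tau=\max\Bigl\{0,\ \sqrt{H(1-\gamma_H^2)}-\gamma_H\sqrt{s-H}\Bigr\}.$$

**Goal.** In the instance of [CFI+26b], a query and its key share an identical component, so hashing finds the key at once. We make the match as noisy as possible while still giving that key almost all the attention.

**Construction.** Fix a small $\eta>0$ and set

$$C=H+\eta,\qquad \sigma=\min\{1,\,1+b-C-\eta\},\qquad g=C/\sigma .$$

Let $D=d-1$, and draw $x_1,\dots,x_m$ as in Section 3.1. For $z\in\{\pm1\}^D$, define the unit vectors

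$$k_i=\bigl(\sqrt{\sigma/D}\;x_i,\ \sqrt{1-\sigma}\bigr),\qquad q(z)=\bigl(\sqrt{\sigma/D}\;z,\ -\sqrt{1-\sigma}\bigr).$$

Fix unit values $v_1,\dots,v_m$ with pairwise inner products at most $1/8$. Random sign vectors show that these exist, since $d=\omega(\log m)$. Repeat each pair $(k_i,v_i)$ either $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ times, for a total of $n$ tokens.

**Verifying the inner products.** We have

$$\langle k_j,q(z)\rangle=\sigma\langle x_j,z\rangle/D-(1-\sigma).$$

This concentrates around $C-(1-\sigma)$ for the planted key and around $-(1-\sigma)$ for the others. For small $\eta$, the condition $H<(1+b)/2$ gives $g<1$. The conditions $a<0$ and $H<b-a$, together with the choice of $\sigma$, give

$$a<-(1-\sigma)<C-(1-\sigma)\le b-\eta. \tag{3}$$

Appendix C completes the proof of Theorem 6. Taking the supremum over $H<H_*$ gives item 2 of Theorem 2. Item 3 is proved in Appendix D.

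*Proof of Theorem 1.* Item 1 follows from items 1 and 3(a) of Theorem 2. For item 2, apply Theorem 6 with $s=H_*$ and let $H\uparrow H_*$. When $h<\kappa$, take $H=h$ and $m=n$ instead. ∎

## 4 Open Problems

- Is $\tau_-$ achievable for all parameters? The gap comes from queries that correlate weakly with polynomially many keys. Closing it may require filters fitted to those keys.
- Does the lower bound extend to best-first search or to practical graph indexes, where a decision can depend on nodes off the current path?
- What is the optimal reading cost when $\varepsilon$ is polynomially small?

## References

- [ALRW17] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time–space trade-offs for approximate near neighbors. SODA 2017.
- [AR16] A. Andoni, I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. SoCG 2016.
- [BDGL16] A. Becker, L. Ducas, N. Gama, T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. SODA 2016.
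- [CFI+26a] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.
- [CFI+26b] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Attention under bounded key–query similarity: space complexity and transformer anisotropy. arXiv:2610.35020.
- [Chr17] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. SODA 2017.
- [CKNS20] M. Charikar, M. Kapralov, N. Nouri, P. Siminelakis. Kernel density estimation through density constrained near neighbor search. FOCS 2020.
- [Coh26] O. I. Cohen. Query-oblivious coresets for softmax attention: improved bounds and efficient constructions. arXiv:2609.06327.
- [HAP+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
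- [KDE25] Faster kernel density estimation via hashing based time–space tradeoffs. Manuscript, 2025 (cited from memory).
- [LAK26] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.
- [ME16] S. Mussmann, S. Ermon. Learning and inference via maximum inner product search. ICML 2016.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- [Unr07] D. Unruh. Random oracles and auxiliary input. CRYPTO 2007.
- [ZSPA26] S. Zharkov, K. Singal, A. Padaki, A. Andoni. Attention via black-box vector search. arXiv:2610.10135.

## A Preliminaries

We use the following standard facts.

**Exponential race.** If the $E_i$ are independent $\mathrm{Exp}(1)$ variables, then $\min_iE_i/w_i$ is exponential with rate $Z$. It is attained at $i$ with probability $w_i/Z$.

**Gaussian bounds.** A standard Gaussian exceeds $t\ge0$ with probability at most $e^{-t^2/2}$. For a jointly Gaussian standard pair, $\Pr[Y_1\ge t_1,Y_2\ge t_2]$ is nondecreasing in the correlation (Slepian's inequality).

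**Hoeffding's inequality.** The average of $D$ independent $\pm1$ variables deviates from its mean by more than $t$ with probability at most $2e^{-Dt^2/2}$.

**Hypercontractivity** [OD14, Chapters 9–10]. Let $T_g$ be the noise operator on the uniform cube. If $1\le p\le r$ and $g^2(r-1)\le p-1$, then $\|T_gf\|_r\le\|f\|_p$. In Section 3, $\phi_B=T_g\mathbf 1_B$.

## B Proofs from Section 2

### Proof of Lemma 1

Put $\zeta=\delta/8$, and let $A$ be the set of unassigned indices. Let $c$ be the mean key over $A$. Let $\hat c=c/\|c\|$, with $\hat c=0$ if $c=0$, and put $u_i=\langle k_i-c,\hat c\rangle$.

If at least $\zeta|A|$ indices have $u_i\ge\zeta$, replace $A$ by those indices and recompute $c$. The norm of $c$ grows by at least $\zeta$, so this happens at most $1/\zeta$ times.

When the process stops, the mean of $\max\{u_i,0\}$ over $A$ is at most $2\zeta$, because $u_i\le1$. The $u_i$ have mean zero, so the mean of $|u_i|$ is at most $\delta/2$. Thus at least half of $A$ has $|u_i|\le\delta$. Make these indices a class $P$ with center $c$, and restart on the unassigned indices. Each class takes at least a $\frac12\zeta^{1/\zeta}$ fraction of them, which gives the bounds on the time and the number of classes.

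Jensen's inequality over $A\supseteq P$ gives (a). For $i\in P$,

$$\langle k_i,q\rangle=\langle k_i,\hat c\rangle\langle q,\hat c\rangle+\langle k_i^\perp,q^\perp\rangle,\qquad |\langle k_i,\hat c\rangle\langle q,\hat c\rangle-\mu|\le|u_i|\le\delta,$$

which gives (b). By Cauchy–Schwarz, $\|k_i^\perp\|\|q^\perp\|+|\langle k_i,\hat c\rangle\langle q,\hat c\rangle|\le1$, which gives (c). ∎

### Proof of Lemma 2

Set

$$\alpha=\sqrt{\frac{2T}{1-g^2}},\quad \beta=\sqrt{\frac{2U}{1-g^2}},\quad t_1=\alpha+g\beta,\quad t_2=\beta+g\alpha,\quad F=\frac{\alpha^2+2g\alpha\beta+\beta^2}2 .$$

Then $F-t_1^2/2=U$ and $F-t_2^2/2=T$. Choose a constant integer $L>F/\delta$, and put $\lambda=\Lambda/L$ and $M=\lceil e^{F\lambda+\lambda^{2/3}}\rceil$.

Draw $L$ independent blocks of $M$ standard Gaussian vectors $y$. In each block, the factor of $\mathcal A(x)$ consists of those $y$ with $\langle y,x\rangle\ge t_1\sqrt\lambda$. The factor of $\mathcal B(z)$ consists of those with $\langle y,z\rangle\ge t_2\sqrt\lambda$.

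(a) The factors have expected sizes at most $e^{(U+o(1))\lambda}$ and $e^{(T+o(1))\lambda}$. Multiply over the independent blocks and sum over prefix lengths.

(b) By Slepian's inequality we may assume $\langle x,z\rangle=g$. Shifting $y$ by $\sqrt\lambda(\alpha x+\beta z)$ shows that a Gaussian vector passes both tests with probability

$$\mathbb E\Bigl[\mathbf 1\{\langle y,x\rangle\ge0,\ \langle y,z\rangle\ge0\}\;e^{-\sqrt\lambda\langle y,\alpha x+\beta z\rangle-F\lambda}\Bigr]\ge e^{-F\lambda-O(\sqrt\lambda)}.$$

The inequality follows by restricting both inner products to $[0,1]$. So each of the $L$ blocks contains such a vector with probability $1-o(1)$.

(c) The numbers $u_1=\frac{t_1-g't_2}{1-g'^2}$ and $u_2=\frac{t_2-g't_1}{1-g'^2}$ are nonnegative, because $g'\le g$. Let

$$\Gamma=u_1t_1+u_2t_2=t_2^2+\frac{(t_1-g't_2)^2}{1-g'^2}.$$

If $y$ passes both tests, then $\langle y,u_1x+u_2z\rangle\ge\Gamma\sqrt\lambda$. The left side has variance at most $\Gamma$, so this event has probability at most $e^{-\Gamma\lambda/2}$. The identities

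$$t_1-g't_2=(1-gg')(\alpha+\chi\beta),\qquad (1-gg')^2(1-\chi^2)=(1-g^2)(1-g'^2)$$

give $F-\Gamma/2=T-f(\chi)$. Multiplying over blocks proves (c), with an $o(1)$ term that does not depend on $g'$. ∎

### Proof of Lemma 3

Write $g=\gamma_C$, $T=\tau_+$ and $U=s-H$. For $i\in P$, put $\Delta_i=C-\langle k_i^\perp,q^\perp\rangle$. We claim that

$$\mathbb E|\mathcal A(\hat k_i)\cap\mathcal B(\hat q)|\le e^{(T+o(1))\Lambda}\bigl(e^{-H\Lambda}+e^{-\Delta_i\Lambda}\bigr). \tag{4}$$

If $\Delta_i\le0$, this follows from Lemma 2(a). Otherwise apply Lemma 2(c) with $g'=\max\{0,\langle\hat k_i,\hat q\rangle\}$. There are two cases.

*Case $\chi\ge\gamma_H$.* The inequality $\sqrt T\ge\Phi(H,\gamma_H)$ says that $f(\gamma_H)\ge H$. Since $f$ is nondecreasing, $f(\chi)\ge H$.

*Case $\chi<\gamma_H$.* Then $\chi<g$, so $g'>0$ and

$$\Delta_i=\sigma_C(g-g')=\sigma_C\,\chi\,\frac{1-g^2}{1-\chi g}\le\sigma_H\,\chi\,\frac{1-\gamma_H^2}{1-\chi\gamma_H}.$$

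Here we used $\sigma_C\le\sigma_H$, $g\ge\gamma_H$, and the fact that $t\mapsto(1-t^2)/(1-\chi t)$ is nonincreasing on $[\chi,1)$. Now $\sqrt T\ge\Phi(H,\chi)$ gives $f(\chi)\ge\Delta_i$.

This proves (4). By Lemma 1(b), $e^{-\Delta_i\Lambda}\le w_ie^{-(C+\mu-\delta)\Lambda}$. Each $i\in P$ is inserted with probability at most $\theta$, independently of the filters. The expected number of scanned entries is therefore at most

$$e^{(T+o(1))\Lambda}\Bigl(\theta|P|e^{-H\Lambda}+e^{-(C+\mu-\delta)\Lambda}\,\theta\sum_{i\in P}w_i\Bigr)\le e^{(T+6\delta+o(1))\Lambda}.$$

Lemma 2(a) bounds the number of visited trie nodes.

For a flat query, $\langle k_i,q\rangle\le\mu+\xi$ for all $i$, because $c\in\mathrm{conv}(K)$. Hence $\theta\sum_{i\in P}w_i\le e^{(H+4\delta+\mu+\xi)\Lambda}$. The table is safe, since $H\le C$ and $\xi\le\delta$ for large $\Lambda$. ∎

### Proof of Lemma 4

Let $P$ be the winner's class. Put

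$$C_0=\langle k_{i^*},q\rangle-\mu,\qquad H_0=\Lambda^{-1}\ln(|P|E_{i^*}).$$

Admissibility gives $a\le\mu\le b-C_0$, so $C_0\le b-a$. By Lemma 1(b) and (c),

$$C_0-\delta\le\langle k_{i^*}^\perp,q^\perp\rangle\le\rho\|q^\perp\|\le\min\{1,\ 1+b-(C_0-\delta)\}. \tag{5}$$

Comparing the two ends gives $C_0-\delta\le(1+b)/2$. Hence $C_0-\delta\le\kappa$.

Recall that $E_{i^*}=Xw_{i^*}/Z$. Lemma 1(a) gives $H_0\le C_0+\delta$. The bound $w_{i^*}\le Z$ gives $H_0\le h+2\delta$ for large $\Lambda$.

If $H_0\le4\delta$, the winner is in the base list. Otherwise choose multiples of $\delta$ with

$$H\in[H_0-4\delta,\ H_0-3\delta),\qquad C\in[C_0-2\delta,\ C_0-\delta).$$

Then $0\le H\le C<\kappa$ and $H<h$, so the table $(P,H,C)$ exists. Its threshold satisfies $E_{i^*}\le\theta\le e^{\delta\Lambda}E_{i^*}$, so it contains the winner. By (5), the table is opened and $\langle\hat k_{i^*},\hat q\rangle\ge C/\sigma_C=\gamma_C$. It is safe because

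$$\theta\sum_{i\in P}w_i\le e^{\delta\Lambda}E_{i^*}Z=e^{\delta\Lambda}Xw_{i^*}\le e^{(\mu+C_0+2\delta)\Lambda}\le e^{(\mu+C+4\delta)\Lambda}.\qquad∎$$

## C Proof of Theorem 6

Suppose the cost is at most $e^{\tau'\Lambda}$ for arbitrarily large $\Lambda$, where $\tau'\ge0$. Run the tree on the instance of Section 3.2.

*Uniform queries are cheap.* Fix the data. By Hoeffding's inequality, a uniform $z$ has $|\langle x_j,z\rangle|/D\le\xi/2$ for all $j$, except with probability

$$2me^{-D\xi^2/8}=e^{-\omega(\Lambda)}.$$

In that case $q(z)$ is flat, and it is admissible by (3). Any other query visits at most the whole tree. Therefore $\mathsf T\le e^{\tau'\Lambda}+e^{-\omega(\Lambda)}\mathsf S\le2e^{\tau'\Lambda}$.

*Planted queries must find their key.* Let $z$ be planted at $x_i$ with correlation $g$. With probability $1-o(1)$, all inner products are within $\xi$ of the values in (3). The query is then admissible, and the attention mass outside group $i$ is at most

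$$2m\,e^{-(C-2\xi)\Lambda}=o(1).$$

Thus $\langle v_i,\mathrm{Attn}(K,V,q(z))\rangle=1-o(1)$. A convex combination of the other values has inner product at most $1/8$ with $v_i$, so its error exceeds $1/2\ge\varepsilon$. By (1), the query visits a copy of token $i$ with probability at least $2/3-o(1)$.

*The tradeoff.* Apply Proposition 5, take logarithms, and let $\Lambda\to\infty$ and then $\delta\to0$. Since $W=e^{o(\Lambda)}$,

$$H(1-1/r)\le s(1-1/p)+\tau'/p .$$

Substituting $r=1+y$ and $p=1+g^2y$ gives, for every $y>0$,

$$\tau'\ge\frac y{1+y}\,H(1-g^2)-y\,g^2(s-H).$$

For $A,B\ge0$, the supremum of $Ay/(1+y)-By$ over $y>0$ is $\max\{0,\sqrt A-\sqrt B\}^2$. Hence

$$\sqrt{\tau'}\ge\sqrt{H(1-g^2)}-g\sqrt{s-H}.$$

Finally let $\eta\to0$, so that $g\to\gamma_H$. ∎

## D Proof of Theorem 2, item 3

Clearly $\tau_-\le\tau_+$. Fix $0<H<H_*$ and $0\le\chi\le g:=\gamma_H$. Write the first term of (2) as

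$$\psi(\chi)=\sqrt{\sigma_H(1-g^2)A(\chi)},\qquad A(\chi)=\frac{\chi(1-\chi^2)}{1-\chi g}.$$

Then $A(g)=g$, and

$$A(\chi)-g=(\chi-g)\Bigl(1-\frac{\chi^2}{1-\chi g}\Bigr)\le(\chi-g)\,\frac{1-2g^2}{1-g^2}.$$

Using $\sqrt{1+t}\le1+t/2$, we obtain

$$\psi(\chi)\le\psi(g)\Bigl(1-(g-\chi)\frac{1-2g^2}{2g(1-g^2)}\Bigr),\qquad \psi(g)=\sqrt{H(1-g^2)}. \tag{6}$$

Since $\chi\le g$, we also have

$$\psi(\chi)^2\le\sigma_H\,\chi(1-\chi^2). \tag{7}$$

**Part (a).** Letting $H\uparrow H_*$ gives $\tau_-\ge H_*(1-\gamma^2)$. It remains to show that $\Phi(H,\chi)\le\sqrt{H_*(1-\gamma^2)}$.

Write $\sigma_*=\sigma_{H_*}$. The quantity $(1+\gamma_H)\sigma_H=\min\{1+\gamma_H,\,1+b\}$ is nondecreasing in $H$, so $\sigma_H\le\sigma_*(1+\gamma)/(1+g)$. Put

$$Y=\frac{\psi(\chi)^2}{\sigma_*},\qquad t=\gamma(1-\gamma^2),\qquad u=\frac{H_*-H}{\sigma_*}\ge\frac{\gamma-g}{1+g}.$$

We must show that $\sqrt Y\le\sqrt t+\chi\sqrt u$. Assume $Y>t$, since otherwise this is immediate.

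As $g\le1/\sqrt2$, (6) gives $\psi(\chi)\le\psi(g)$, so $Y\le(1+\gamma)g(1-g)$. Hence

$$0<Y-t\le(1+\gamma)(\gamma-g)(\gamma+g-1).$$

This forces $1/2<\gamma\le1/\sqrt2$. It follows that $\gamma(1-\gamma)>1/5$, and so $t>(1+\gamma)/5$. By (7), $t<Y\le\chi(1+\gamma)/(1+g)$, so $\chi>(1+g)/5$. Therefore

$$4t\chi^2u\ge\tfrac4{125}(1+\gamma)(\gamma-g).$$

On the other hand, the arithmetic–geometric mean inequality gives

$$(\gamma-g)(\gamma+g-1)^2\le\tfrac4{27}(2\gamma-1)^3<0.011.$$

Thus $(Y-t)^2\le0.022\,(1+\gamma)(\gamma-g)\le4t\chi^2u$. We conclude that $Y\le t+2\chi\sqrt{tu}\le(\sqrt t+\chi\sqrt u)^2$.

**Part (b).** For $g\le1/\sqrt2$, (6) gives $\Phi(H,\chi)\le\Phi(H,g)$ whenever

$$s-H\le\frac{H(1-2g^2)^2}{4g^2(1-g^2)},\qquad\text{that is,}\qquad s\le\frac{\sigma_H}{4g(1-g^2)}.$$

The last expression is nonincreasing in $H$ while $g\le1/\sqrt3$. The hypothesis is this condition at $H=H_*$, so it holds for all smaller $H$. Hence $\tau_+=\tau_-$.

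**Part (c).** Put $\vartheta=1-H_*/s$, and choose $H'\le H$ with $\gamma_{H'}=\vartheta\chi$. Using $\sigma_{H'}\ge\sigma_H$, the bound $\vartheta s\le s-H$, and (7),

$$\Phi(H',\gamma_{H'})\ge\sqrt{\sigma_H\vartheta\chi(1-\chi^2)}-\vartheta\chi\sqrt s\ge\sqrt\vartheta\;\Phi(H,\chi).$$

Taking suprema gives $\tau_-\ge\vartheta\,\tau_+$. ∎
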